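# K-Step Opacity in Discrete Event Systems: The State Cost of Local Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract**—K-step opacity requires that a visit to a secret state stay hidden from an intruder for K observable steps. Balun and Masopust verify this property with a complexity independent of K, but their transformation to current-state opacity pays for a step counter. We show that this difference is inherent for $r$-local transformations, which compute each bit of the output system from at most $r$ bits of the input, when the number of events is unrestricted. For $n$-state systems, $K\le 2^n/n$, and $r\ge2$, an optimal $r$-local transformation to current-state or infinite-step opacity has $n+\log_2(K+1)\pm O(\log(nr))$ states. The lower bound needs no complexity assumption, and its instances have $2^{O(n)}$ events. The upper bound is attained by a polynomial-time 2-local transformation without neutral states. With the same precision, we determine the cost of transforming K-step to K′-step opacity for all $K'\ge K$ and all $K'\le K/(320r^2n^4)$.

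**Index Terms**—K-step opacity, Discrete event systems, Transformations, State complexity, Lower bounds

## I. Introduction

Confidentiality of a partially observed system is often expressed as opacity: whatever an intruder sees, it must remain possible that the system has done nothing secret. We consider systems given as finite automata and secrets given as sets of states.

The notions of opacity differ in how long the secret is protected. Current-state opacity (CSO) protects only the present state, infinite-step opacity (INSO) protects each visited state forever, and K-step opacity (K-SO) protects it for K observable steps [1], [2]. For automata with $n$ states, K-SO and INSO are the same property once $K\ge2^n-2$ [3].

Wu and Lafortune [4] began the systematic study of transformations among opacity notions, and Balun and Masopust [5] extended it to K-SO and INSO. In [6], see also [7], [8], Balun and Masopust made two improvements. The first is an algorithm for K-SO that explores $O(n2^n)$ states for every K. The second is a transformation of K-SO to CSO based on a counter $\mathcal A_K$ of size polynomial in $\log K$. It produces $3n+|\mathcal A_K|$ states, or $2n+n|\mathcal A_K|$ states if every state has to be secret or non-secret. Thus, K is free for the algorithm but not for the transformation.

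One may hope to remove this asymmetry. Only values $K<2^n$ matter, so the states of the system have enough subsets to count to K, and a better transformation might let the system and the counter share their states. Lower bounds on running time do not exclude this. The Strong Exponential Time Hypothesis rules out time $O^*(2^{n/(2+\varepsilon)})$ [9], but by [6] no such bound can go beyond $O^*(2^n)$. We know of no earlier lower bound that charges a transformation for both the system and the counter.

In this paper, we prove such a bound for *$r$-local* transformations, in which each bit of the output depends on at most $r$ adaptively chosen bits of the input. The two constructions of [6] mentioned above are 2-local, and our bounds keep their leading terms for all $r=2^{o(n)}$. For $K\le2^n/n$, $r\ge2$, and unrestricted alphabets, we show that

$$n+\log_2(K+1)\pm O(\log(nr))$$

states are necessary and sufficient to transform K-SO to CSO, and likewise to INSO. For polynomial $r$, the cost therefore grows to $2n-O(\log n)$ at $K=\lfloor2^n/n\rfloor$, although it is only $n+O(\log n)$ at $K=2^n-2$. The two costs do not always add up: when the target is K′-SO with a moderately larger K′, states can be shared. Table I summarizes the results.

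**Table I.** Optimal number of states, up to $o(n)$, of $r$-local transformations of K-SO over unrestricted alphabets. Here $K=\lfloor2^{\alpha n}\rfloor$ with $0<\alpha<1$, $K'=\lfloor2^{\alpha'n}\rfloor$, and $2\le r\le2^{o(n)}$.

| Target | States |
|---|---|
| CSO, or K′-SO with $0\le\alpha'<\alpha$ | $(1+\alpha)n$ |
| K′-SO with $\alpha\le\alpha'\le1$ | $n$ |
| K′-SO with $1\le\alpha'\le1+\alpha$ | $\alpha'n$ |
| INSO, or K′-SO with $\alpha'\ge1+\alpha$ | $(1+\alpha)n$ |

Some restriction such as locality is needed for an unconditional result. If P = PSpace, a polynomial-time transformation can decide its input and output a system of constant size. Our hard instances have exponentially many events. The bounds thus apply to every local transformation whose number of states is independent of the alphabet, but not to transformations tailored to small alphabets.

The closest earlier technique is the length–width argument of Moore and Shannon [10] and Markov [11], which Jukna and Schnitger [12] adapted to the Bellman–Ford–Moore algorithm. It counts the *contacts* of a monotone network. We have to count *nodes*, in networks with arbitrarily many contacts that may test conjunctions and negations. We keep the classical decomposition into distance levels, but measure distances after a random set of indices has been made free of charge.

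## II. Preliminaries

Logarithms are binary, and $\mathbb N_\infty=\{0,1,\dots\}\cup\{\infty\}$. A *discrete-event system* (DES) is a nondeterministic automaton $G=(Q,\Sigma,\delta,I)$ whose alphabet is split into observable events $\Sigma_o$ and unobservable events. The projection $P\colon\Sigma^*\to\Sigma_o^*$ deletes the unobservable events. The system comes with secret states $Q_S$ and non-secret states $Q_{NS}$. All other states are *neutral*.

For $X\subseteq Q$ and $a\in\Sigma_o$, let $\gamma(X,a)=\delta(X,P^{-1}(a))$. We extend $\gamma$ to strings, with $\gamma(X,\varepsilon)=X$, and put $X_0=\delta(I,P^{-1}(\varepsilon))$. The *projected automaton* is $(Q,\Sigma_o,\gamma,X_0)$. The states of the *observer* are the sets $\gamma(X_0,u)$ for $u\in\Sigma_o^*$.

The *product automaton* of [6] starts in the pairs $(q,X\cap Q_{NS})$, where $X$ is a state of the observer and $q\in X\cap Q_S$. Under $a\in\Sigma_o$, it moves from $(q,Z)$ to every $(q',\gamma(Z,a))$ with $q'\in\gamma(q,a)$. We count only its reachable states.

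## III. K-Step Opacity and Local Transformations

**Definition 1** ([6]). Let $K\in\mathbb N_\infty$. A DES $G$ is *K-SO* if, whenever $|P(t)|\le K$ and $\delta(\delta(I,s)\cap Q_S,t)\ne\emptyset$, there are strings $s',t'$ with $P(s')=P(s)$, $P(t')=P(t)$, and $\delta(\delta(I,s')\cap Q_{NS},t')\ne\emptyset$. The cases $K=0$ and $K=\infty$ are CSO and INSO.

Equivalently, $G$ is K-SO if and only if it has no *violation*. This is a triple $(u,q,w)$ with $u,w\in\Sigma_o^*$ and $|w|\le K$ such that, for $X=\gamma(X_0,u)$,

$$q\in X\cap Q_S,\qquad \gamma(q,w)\ne\emptyset,\qquad \gamma(X\cap Q_{NS},w)=\emptyset. \tag{1}$$

We use the bound of Yin and Lafortune [3] in the following form.

**Lemma 2.** *If an $n$-state DES has a violation, it has one with $|u|<2^n$ and $|w|\le2^n-2$.*

*Proof.* Fix $X$ and $q$, and take $u$ and $w$ shortest. The prefixes of $u$ lead to distinct sets. The sets $\{p\mid\gamma(p,w')\ne\emptyset\}$, for the suffixes $w'$ of $w$, are nonempty. They are also distinct, since otherwise a factor of $w$ could be removed. ∎

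Replacing a DES by its projected automaton takes polynomial time and changes neither its states nor its violations. We therefore assume that *inputs* of transformations have only observable events. Outputs may have unobservable events.

Once $Q$ and $\Sigma$ are fixed, a DES is described by bits. There is one bit for each possible transition $(p,a,q)$, and there are three bits for each state, recording its membership in $I$, $Q_S$, and $Q_{NS}$.

**Definition 3.** Fix $n$ input states and $\ell$ input events. An *$r$-local transformation of K-SO to K′-SO with $n'$ states* consists of

- a set $Q'$ of $n'$ states,
- a finite alphabet $\Sigma'$, split into observable and unobservable events, and
- for each bit of a DES over $Q'$ and $\Sigma'$, a decision tree of depth at most $r$ that queries bits of the input.

For every input $G$, the DES $G'$ computed by the trees must be K′-SO if and only if $G$ is K-SO. We write $\mu_r(n,K,K')$ for the least $n'$ such that a transformation of this kind exists for every $\ell$.

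The definition limits neither the size of $\Sigma'$ nor the time needed to find the trees. It also requires no relation between the languages of $G$ and $G'$.

## IV. Upper Bounds

### A. Programs

We describe the output systems by programs. A *program* has a finite set $C$ of at least two *modes*, an initial mode $c_0$, a finite set $D$ of *cells*, and finitely many *instructions*. A configuration is a pair $(c,X)$ with $c\in C$ and $X\subseteq D$. Runs start in $(c_0,\emptyset)$.

Every instruction has a source mode $c$ and a *guard* $B\subseteq D$, and it applies to $(c,X)$ if $X\cap B=\emptyset$. A *halting* instruction ends the run. An *ordinary* instruction also has a target mode $c'$, a map $f\colon D\to2^D$, and a set $A\subseteq D$. Its result is $(c',A\cup\bigcup_{x\in X}f(x))$. Some instructions are *flagged*, and we require that no run execute more than one flagged instruction.

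**Lemma 4.** *For every program, there is a DES with $|D|+2\lceil\log|C|\rceil+2$ states, one secret state, no neutral states, and no unobservable events that has the following property. For every $K'\in\mathbb N_\infty$, it fails to be K′-SO if and only if some halting run contains a flagged instruction followed by at most $K'$ instructions.*

The construction is in Appendix A.

### B. Transforming K-SO to K′-SO

Let $G=(Q,\Sigma,\delta,I)$ be an input. The *basic program* follows a path through the observer and the product automaton, using one copy of $Q$ for both. Its cells are $Q$, and its modes are $c_0$ and $(1,q),(2,q)$ for $q\in Q$. It has five types of instructions, with empty guards unless stated otherwise:

1. for $q\in I$, go from $c_0$ to $(1,q)$ and set $X:=I$;
2. for a transition $(q,a,q')$, go from $(1,q)$ to $(1,q')$ and set $X:=\delta(X,a)$;
3. for $q\in Q_S$, go from $(1,q)$ to $(2,q)$ and set $X:=X\cap Q_{NS}$;
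4. for a transition $(q,a,q')$, go from $(2,q)$ to $(2,q')$ and set $X:=\delta(X,a)$;
5. for $q\in Q$, halt from $(2,q)$ with guard $Q$.

By (1), $G$ fails to be K-SO if and only if some halting run has at most K instructions of type 4. We use three variants of this program. Their binary counters follow the construction of Ryzhikov [13, Theorem 4].

*Variant (a), for $K=\infty$.* We flag the instructions of type 5.

*Variant (b), for finite K.* We flag the instructions of type 5 and add $\beta=\lceil\log(K+1)\rceil$ cells, viewed as binary digits $0,\dots,\beta-1$. Instructions of type 3 also write the number $2^\beta-1-K$ to these cells. Each instruction of type 4 is replaced by $\beta$ versions that act on $Q$ as before. Version $j$ has digit $j$ as its guard. It sets digit $j$, clears the lower digits, and keeps the higher ones.

For instance, if $K=5$, the counter starts at 010. Versions $0,2,0,1,0$ take it through 011, 100, 101, 110 to 111, where no version applies.

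*Variant (c), for $K<K'<\infty$.* Let $\Delta=K'-K$. We flag the instructions of type 3. If $\Delta=1$, nothing else changes. Otherwise, we enlarge $Q$ to a set $D$ of $\max\{n,\lceil\log\Delta\rceil\}$ cells and view all of them as binary digits. Instructions of type 5 become ordinary: they enter a new mode $c_1$ and write $\Delta-2$. For each digit $j$, we add an instruction from $c_1$ to $c_1$ whose guard consists of the lower digits. It clears digit $j$, sets the lower digits, and keeps the higher ones. Finally, we add a halting instruction from $c_1$ with guard $D$.

**Theorem 5.** *Let $\lambda=2\lceil\log(n+1)\rceil+4$. For every number of events, there is a 2-local transformation of K-SO to K′-SO with at most*

- *(a) $n+\lambda$ states, if $K=\infty$ and $K'$ is arbitrary;*
- *(b) $n+\lceil\log(K+1)\rceil+\lambda$ states, if K is finite and $K'$ is arbitrary;*
- *(c) $\max\{n,\lceil\log(K'-K)\rceil\}+\lambda$ states, if $K<K'<\infty$.*

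*The output has one secret state and no neutral states. It is computable in time polynomial in the size of the input, with K and K′ written in binary.*

*Proof.* We apply Lemma 4 to the three variants, each of which has at most $2n+2$ modes. Variant (a) is correct by the property of the basic program.

In variant (b), every applicable version strictly increases the counter, and the version for the lowest zero digit increases it by exactly one. Hence a sequence of instructions of type 4 can be given applicable versions if and only if its length is at most K.

In variant (c) with $\Delta\ge2$, all cells are empty when an instruction of type 5 applies. An instruction from $c_1$ to $c_1$ decreases the stored number by at most one, and the instruction for the lowest nonzero digit decreases it by exactly one. The shortest way to halt, including the instruction of type 5, therefore takes $1+(\Delta-2)+1=\Delta$ instructions. It also takes $\Delta$ instructions if $\Delta=1$. So the run can halt within $K'$ instructions after the flag if and only if it uses at most K instructions of type 4.

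It remains to check locality. The output alphabet has one event for each instruction that could occur for some input. Whether the instruction is present depends on at most one input bit, and an absent instruction gets no transitions. In the construction of Appendix A, each transition of a present instruction depends on at most one further bit. The initial, secret, and non-secret states are fixed. The number of events is polynomial, which gives the time bound. ∎

## V. Lower Bounds

### A. Encoding Graphs in Systems

Let $n\ge4$. The standard estimate of the central binomial coefficient gives

$$N:=\binom{n-2}{\lfloor(n-2)/2\rfloor}\ \ge\ \frac{2^n}{4\sqrt{2n}}. \tag{2}$$

Let $H$ be a directed graph, possibly with parallel arcs, that has a source $v_0$, a target $v_f\neq v_0$ without outgoing arcs, and at most $N$ vertices other than $v_f$. We take a set $D$ of $n-2$ states and assign distinct sets $\kappa(v)\subseteq D$ of size $\lfloor(n-2)/2\rfloor$ to the vertices $v\ne v_f$.

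The DES $G(H)$ has states $D\cup\{q_s,q_{ns}\}$ and initial states $\kappa(v_0)\cup\{q_s\}$. State $q_s$ is secret, and all others are non-secret. Each arc $(v,v')$ is an observable event. If $v'\ne v_f$, the event maps $\kappa(v)$ bijectively onto $\kappa(v')$. If $v'=v_f$, it is undefined on $\kappa(v)$. In both cases, it sends every state outside $\kappa(v)$ to $q_{ns}$.

The DES $G^\circ(H)$ differs only in that each of these events loops at $q_s$. Both systems have deterministic transition functions.

For an example, let $n=5$, $\kappa(v_0)=\{1\}$, and $\kappa(v_1)=\{2\}$, with arcs $a=(v_0,v_1)$ and $b=(v_1,v_f)$. The string $ab$ can be generated from $q_s$ but not from state 1, and $G(H)$ is 1-SO but not 2-SO. After adding an arc $(v_0,v_f)$, it is no longer 1-SO.

**Lemma 6.** *Let $K\in\mathbb N_\infty$. The DES $G(H)$ fails to be K-SO iff $H$ has a path from $v_0$ to $v_f$ with at most K arcs. The DES $G^\circ(H)$ fails to be K-SO iff $H$ has a path from $v_0$ to $v_f$.*

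*Proof.* The sets $\kappa(v)$ are pairwise incomparable. An arc that does not start at $v$ thus leads $\kappa(v)$ to a set containing $q_{ns}$, and no arc removes $q_{ns}$. Hence a string of arcs leads $\kappa(v_0)$ to $\emptyset$ exactly when one of its prefixes is a path from $v_0$ to $v_f$.

In $G(H)$, state $q_s$ occurs only in the initial state of the observer, and it generates every string of arcs. This proves the first claim. In $G^\circ(H)$, a violation $(u,q_s,w)$ implies that $uw$ leads $\kappa(v_0)$ to $\emptyset$. Conversely, a path to $v_f$ leads the observer to $\{q_s\}$, which gives a violation with $w=\varepsilon$. ∎

We now declare a set $E$ of arcs optional and call them *variables*. For $y\subseteq E$, the graph $H_y$ has the fixed arcs and the arcs of $y$. The event of an absent arc stays in the alphabet but has no transitions, so it occurs in no violation. Further events without transitions pad the alphabet to size $\ell$. Each bit of $G(H_y)$ and of $G^\circ(H_y)$ then depends on at most one variable.

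A *test* is a pair $(A,B)$ of disjoint sets of variables, its *positive* and *negative part*. Its *width* is $|A|+|B|$. A set $y$ *passes* the test if $A\subseteq y$ and $B\cap y=\emptyset$. Tests passed by the same $y$ can be merged by taking unions of their parts.

The next lemma fixes those features of the output that affect all its events at once.

**Lemma 7.** *Apply an $r$-local transformation with $n'$ states to the family $G(H_y)$, or to the family $G^\circ(H_y)$, and let $\rho=rn'^2$. There is a test $(A_0,B_0)$ of width at most $4\rho$ with the following properties. Put $E^*=E\setminus(A_0\cup B_0)$. For $y\subseteq E^*$, let $G'_y$ be the output for the graph $H_{y\cup A_0}$, and let $\gamma'_y$ be its projected transition function.*

- *(a) The secret states, the non-secret states, and the initial state of the observer of $G'_y$ do not depend on $y$.*
- *(b) For every $y\subseteq E^*$ and every observable output event $e$, the set $y$ passes a test over $E^*$ of width at most $\rho$ such that $\gamma'_x(\cdot,e)=\gamma'_y(\cdot,e)$ for all $x\subseteq E^*$ that pass it.*

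*Proof.* We evaluate the $3n'$ trees for the initial, secret, and non-secret states on an arbitrary member of the family and record the answers as a test. We then process the pairs $(p,q)$ of output states one by one. If some set passing the current test yields an unobservable transition from $p$ to $q$, we add the at most $r$ answers that establish one such transition. Otherwise, we add nothing.

The final test has width at most $r(3n'+n'^2)\le4\rho$. For all sets that pass it, the same pairs of states are joined by unobservable transitions. This proves (a). It also shows that $\gamma'_y(\cdot,e)$ is determined by the $n'^2$ transition bits of $e$. The answers to the queries of their trees give the test in (b). ∎

### B. Transforming K-SO to K′-SO for any K and K′

We first show that about $n$ states are always needed.

**Theorem 8.** *Let $n\ge4$ and $K,K'\in\mathbb N_\infty$. Consider an $r$-local transformation of K-SO to K′-SO with $n'$ states, and let $\rho=rn'^2$. If $\ell\ge N(4\rho+1)$, then $N\le\rho(2^{n'+1}+4)$.*

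*Proof.* Let $H$ be a path of $N$ stages from $v_0$ to $v_f$, where each stage consists of $4\rho+1$ parallel optional arcs. We apply Lemma 7 to the family $G^\circ(H_y)$. Let $y$ contain one arc of $E^*$ from every stage that has no arc in $A_0$. Then $|y|\ge N-4\rho$.

By Lemma 6, $G'_y$ is not K′-SO. By Lemma 2, it has a violation involving fewer than $2^{n'+1}$ events. Merging their tests from Lemma 7(b), we get a test of width at most $2^{n'+1}\rho$ that $y$ passes and that guarantees this violation. Deleting any variable from $y$ disconnects $v_f$ from $v_0$ and makes the output opaque. Hence every variable of $y$ belongs to the positive part of the test, and $N-4\rho\le2^{n'+1}\rho$. ∎

### C. Transforming K-SO to CSO and to INSO

To obtain the additional $\log K$ states, we use graphs that consist of many long chains with optional shortcuts. The system fails to be K-SO exactly when some chain misses only a few shortcuts. The input system needs no memory for the number of missing shortcuts, because the length of the observation records it. We show that the output has to store this number along with the position in the chains.

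We model the verification of the output by a *network*. It has a finite set of nodes, a start node, a family $T_{zz'}$ of *step tests* for every ordered pair of nodes, and a family $T_z$ of *exit tests* for every node. On a set $y$ of variables, one may move from $z$ to $z'$ if $y$ passes a test of $T_{zz'}$. A node is *reached* on $y$ if such moves lead to it from the start node. The network *accepts* $y$ if $y$ passes an exit test of some reached node.

Let $J$ be a disjoint union of $h$ *groups* $J_1,\dots,J_h$, each with $k$ *indices*. Let the variables be partitioned into *classes* $E_i$, $i\in J$. For a set $y$ of variables and a set $S\subseteq J$, we define

$$\operatorname{ind}(y)=\{i\in J\mid y\cap E_i\ne\emptyset\},\qquad \operatorname{def}(S)=\min_{1\le j\le h}|J_j\setminus S|.$$

The following lemma is the core of the lower bound. It is proved in Appendix B.

**Lemma 9.** *Let $b,\rho,g,h,k$ be positive integers with $g\ge\max\{6\rho,\ln(4h)\}$ and $k\ge16\rho g$, and let every class have more than $8\cdot16^bg^2$ variables. Consider a network with at most $2^b$ nodes, step tests of width at most $\rho$, and exit tests of width at most $g$. Assume that it accepts every $y$ with $\operatorname{def}(\operatorname{ind}(y))\le g$ and no $y$ with $\operatorname{def}(\operatorname{ind}(y))>2g$. Then, on some $y$, more than $hg^2/(8b\rho^2)$ nodes are reached.*

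We now derive the bound for transformations.

**Theorem 10.** *Let $n\ge128$. Consider an $r$-local transformation of K-SO to K′-SO with $n'$ states, and let $\rho=rn'^2$. Assume that $120n\rho^2\le K\le2^n/n$ and $\ell\ge2^{3n+8n'+4}$, and put*

$$M=\frac{K\,2^n}{2^{18}\,r^4\,n'^9\sqrt n}.$$

- *(a) If $K'\le K/(20\rho^2)$, in particular for CSO, then the observer of some output has more than $M$ states.*
- *(b) If $K'\ge2^{n'}$, in particular for INSO, then the observer and the product automaton of some output together have more than $M$ states.*

*Proof.* We set

$$g=\Big\lfloor\frac{K-1}{17\rho}\Big\rfloor,\qquad k=K-1-g,\qquad h=\Big\lfloor\frac N{2K}\Big\rfloor,\qquad b=2n'.$$

Then $k\ge16\rho g$. The assumption $K\ge120n\rho^2$ gives $g\ge7n\rho$ and $g\ge K/(20\rho)$. By (2) and $n\ge128$, we have $N\ge2K$, so $h\ge1$ and $h\ge N/(4K)$. Finally, $\ln(4h)\le n\le g$.

The graph $H$ has $h$ chains of $k$ stages, and a fixed arc leads from $v_0$ to the beginning of each chain. A stage has an entry vertex and a middle vertex. It ends at the entry of the next stage, or at $v_f$ if it is the last one. It can be traversed by two fixed arcs through the middle vertex, or directly by any of

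$$L=8\cdot16^bg^2+4\rho+1$$

parallel optional arcs. There are $1+2hk\le N$ vertices other than $v_f$, and there are $h+hk(L+2)\le2^n(L+2)\le\ell$ arcs.

The stages are our indices, the chains are the groups, and the optional arcs of a stage form a class. The distance from $v_0$ to $v_f$ in $H_y$ is $1+k+\operatorname{def}(\operatorname{ind}(y))$. By Lemma 6, $G(H_y)$ fails to be K-SO if and only if $\operatorname{def}(\operatorname{ind}(y))\le g$.

We apply Lemma 7 to this family. Each class keeps more than $8\cdot16^bg^2$ variables in $E^*$. Since $|A_0|\le4\rho\le g$, every $y\subseteq E^*$ satisfies

$$\operatorname{def}(\operatorname{ind}(y))\le g\ \Longrightarrow\ G'_y\text{ is not K′-SO}\ \Longrightarrow\ \operatorname{def}(\operatorname{ind}(y))\le2g. \tag{3}$$

It remains to build a network over $E^*$ that accepts $y$ exactly when $G'_y$ is not K′-SO. We say that a test *forces* a statement about $G'_y$ if the statement holds for all $y\subseteq E^*$ that pass the test.

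In case (a), the nodes are the subsets of $Q'$. The start node is the initial state of the observer, which is fixed by Lemma 7(a). The family $T_{XX'}$ consists of all tests of width at most $\rho$ that force $\gamma'_y(X,e)=X'$ for some observable event $e$. The family $T_X$ consists of all tests of width at most $g$ that force the existence of $q$ and $w$, with $|w|\le K'$, satisfying (1) for $X$ in $G'_y$.

Whenever one of these statements holds for $y$, Lemma 7 provides a test that forces it and that $y$ passes. For an exit test, we merge the tests of the events of $w$, which gives width at most $K'\rho\le K/(20\rho)\le g$. Hence the nodes reached on $y$ are exactly the states of the observer of $G'_y$, and $y$ is accepted exactly when $G'_y$ has a violation.

In case (b), K′-SO of the output is the same as INSO by Lemma 2. We keep the nodes and step tests of case (a), discard the exit tests, and add the nodes $(q,Z)\in Q'\times2^{Q'}$. The empty test leads from $X$ to $(q,X\cap Q'_{NS})$ for every $q\in X\cap Q'_S$. The step tests from $(q,Z)$ to $(q',Z')$ are all tests of width at most $\rho$ that force $q'\in\gamma'_y(q,e)$ and $Z'=\gamma'_y(Z,e)$ for some observable $e$. The nodes $(q,\emptyset)$ have the empty exit test, and all remaining families are empty.

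By Lemma 7, the nodes reached on $y$ are now the states of the observer and of the product automaton. Again, $y$ is accepted exactly when $G'_y$ has a violation.

Both networks have at most $(n'+1)2^{n'}\le2^b$ nodes. By (3) and Lemma 9, the number of nodes reached on some $y$ exceeds

$$\frac{hg^2}{16n'\rho^2}\ \ge\ \frac{NK}{25600\,n'\rho^4}\ \ge\ M,$$

where the last inequality uses (2). ∎

If $r$ and $n'$ are polynomial in $n$, then $M=K2^n/n^{O(1)}$. Under the assumptions of Theorem 10, transforming K-SO to CSO and building the observer thus brings back a factor of K. The direct algorithm of [6] explores only $O(n2^n)$ states on the same input.

### D. The Optimal Number of States

We can now put the bounds together.

**Theorem 11.** *Let $n,r\ge2$ and $K,K'\in\mathbb N_\infty$. Up to an additive term $O(\log(nr))$ with an absolute constant, $\mu_r(n,K,K')$ equals*

- *(i) $n+\log(K+1)$, if $K\le2^n/n$ and $K'\le K/(320r^2n^4)$;*
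- *(ii) $\min\big\{n+\log(K+1),\ \max\{n,\log(K'+1)\}\big\}$, if $K\le2^n/n$ and $K\le K'\le\infty$;*
- *(iii) $n$, if $K\ge2^n-2$.*

*The lower bounds already hold for $\ell=2^{19n+4}$. They hold even if the transformation has to be correct only on inputs with one secret state, no neutral states, and a deterministic transition function, where several initial states are allowed.*

*Proof.* The upper bounds follow from Theorem 5, together with the identity transformation for $K'=K$ and with Lemma 2 for (iii).

For the lower bounds, consider a transformation with $n'$ states for $\ell=2^{19n+4}$. All three values are at most $2n$, so we may assume that $n\ge128$, $r\le2^n$, and $n'\le2n$. Then $\rho=rn'^2\le4rn^2$, and $\ell$ is large enough for Theorems 8 and 10. Their proofs use only inputs of the stated form. Theorem 8 and (2) give

$$n'\ge n-O(\log(nr)). \tag{4}$$

This proves (iii). It also proves (i) and (ii) when $K<120n\rho^2$, because then $\log(K+1)=O(\log(nr))$.

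Now let $120n\rho^2\le K\le2^n/n$. In case (i), we have $K'\le K/(20\rho^2)$, so Theorem 10(a) applies. In case (ii) with $K'\ge2^{n'}$, Theorem 10(b) applies. Either way, $(n'+1)2^{n'}>M$, and hence

$$n'\ge n+\log(K+1)-O(\log(nr)).$$

In case (ii) with $K'<2^{n'}$, we have $n'\ge\log(K'+1)$, which together with (4) completes the proof. ∎

## VI. Conclusions

For $K\le2^n/n$ and unrestricted alphabets, an $r$-local transformation of K-SO to CSO or INSO must pay for the system and for the step counter separately, up to $O(\log(nr))$ states. One copy of the system, one state per binary digit of K, and $O(\log n)$ further states suffice, with no neutral states. Our transformations achieve this size by using nondeterminism and a polynomially larger alphabet.

The ranges $2^n/n<K<2^n-2$ and $K/(320r^2n^4)<K'<K$ are not settled. It also remains open whether the counter can share states with the system when the number of events is fixed.

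## Appendix A: From Programs to Systems

We represent a configuration by a state estimate. As in [9], an illegal event adds a non-secret sink to the estimate.

*Proof of Lemma 4.* Take a set $W$ of $2\lceil\log|C|\rceil$ states, and assign distinct sets $\kappa(c)\subseteq W$ of size $|W|/2$ to the modes. The DES has states $D\cup W\cup\{q_s,q_{ns}\}$ and initial states $\kappa(c_0)$. State $q_s$ is secret, and all others are non-secret. An instruction with source $c$ and guard $B$ becomes an observable event with the following transitions:

1. every state of $B\cup(W\setminus\kappa(c))\cup\{q_s,q_{ns}\}$ goes to $q_{ns}$;
2. if the instruction is ordinary, every $x\in D\setminus B$ goes to all states of $f(x)$, and every state of $\kappa(c)$ goes to all states of $\kappa(c')\cup A$;
3. if the instruction is flagged, every state of $\kappa(c)$ also goes to $q_s$.

Let $\kappa(c)\cup X$ represent the configuration $(c,X)$, and let $\emptyset$ represent a halted run. An applicable instruction leads the representation of a configuration to the representation of its result, with $q_s$ added if the instruction is flagged. An inapplicable instruction produces $q_{ns}$, which no instruction removes.

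Suppose that $uw$ is a halting run, that $u$ ends with a flagged instruction, and that $|w|\le K'$. Then $w$ contains no flagged instruction, and $(u,q_s,w)$ is a violation.

Conversely, let $(u,q_s,w)$ be a violation and let $Y=\gamma(\kappa(c_0),u)$. Then $q_s\in Y$ and $q_{ns}\notin Y$. The sets reached by proper prefixes of $u$ are therefore nonempty and contain neither $q_s$ nor $q_{ns}$. Hence $u$ is a run ending with a flagged instruction, and $Y\setminus\{q_s\}$ represents its result. The shortest prefix of $w$ that leads this set to $\emptyset$ uses only applicable instructions. It completes $u$ to a halting run and has length at most $K'$. ∎

## Appendix B: Counting the Nodes of a Network

We first use the size of the classes to remove the effect of negative tests. We then choose a random set $R$ of indices and show that every small barrier in the network can be crossed using only indices of $R$. The distance levels relative to $R$ are barriers that cannot be crossed in this way, so they must be large.

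*Proof of Lemma 9.* All tests have width at most $g$. Put $d=2\cdot4^bg$. A family of tests is *rich* if it contains a sequence of $d$ tests, repetitions allowed, whose positive parts are pairwise disjoint. In particular, a family containing a test with empty positive part is rich.

*Step 1: Rich families can be satisfied together.* We claim the following.

> (S) Given at most $2^b$ rich families, one can choose a test from each so that the union of the chosen positive parts passes all chosen tests.

Choose the tests independently and uniformly from the sequences that witness richness. A variable lies in at most one positive part of a sequence. Hence the negative part of one chosen test meets the positive part of another with probability at most $g/d$. The probability of any such conflict is at most $4^bg/d=1/2$, which proves (S).

*Step 2: The other families can be avoided.* In a family that is not rich, take a maximal set of tests with pairwise disjoint positive parts. It has fewer than $d$ members, and the union of their positive parts meets the positive part of every test in the family. Let $F$ be the union of these sets of variables over all families $T_{zz'}$ and $T_z$ that are not rich. Then

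$$|F|\le2\cdot4^bdg.$$

We call $(z,z')$ an *arc* if $T_{zz'}$ is rich, and we call $z$ an *exit* if $T_z$ is rich. A *route* is a walk along arcs from the start node to an exit. A set $y$ disjoint from $F$ passes tests only from rich families, so if it is accepted, it is accepted along a route. Taking one variable outside $F$ from every class shows that a route exists.

A pair $(U,U')$ of nonempty sets of nodes is a *barrier* if every route contains an arc from $U$ to $U'$.

*Step 3: Every barrier has many disjoint tests.* Fix a barrier $(U,U')$, and let $\eta=\lfloor hg/\rho\rfloor+1$. We construct $2\cdot4^bd$ *batches* of $\eta$ tests each, with the following properties:

- every test is taken from an arc from $U$ to $U'$;
- all positive parts, across all batches, are pairwise disjoint;
- within a batch, the sets $\operatorname{ind}(A)$ of the positive parts $A$ are pairwise disjoint.

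We choose the tests one at a time. Let $F'$ consist of $F$ and all positive parts chosen so far. A batch uses at most $\rho$ variables of any one class. Thus $F'$ contains at most

$$2\cdot4^bd(g+\rho)\le8\cdot16^bg^2$$

variables of each class, and no class is exhausted.

Let $Z$ be the set of indices used by the positive parts in the current, unfinished batch. Then $|Z|\le(\eta-1)\rho\le hg$. Some group therefore has at most $g$ indices in $Z$, that is, $\operatorname{def}(J\setminus Z)\le g$. Form $y$ by taking one variable of $E_i\setminus F'$ for each $i\notin Z$. This set is accepted along a route, so it passes a test of an arc from $U$ to $U'$. The positive part of that test is contained in $y$, and we can add the test to the batch.

*Step 4: A random set of indices crosses all small barriers.* Form $R\subseteq J$ by omitting every index independently with probability $1/(2\rho)$. A test $(A,B)$ is *free* if $\operatorname{ind}(A)\subseteq R$. An arc is *free* if its free tests form a rich family.

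Consider a barrier $(U,U')$ and its batches, which were chosen independently of $R$. Each of their tests is free with probability at least $1/2$, and these events are independent within a batch. So a batch has no free test with probability at most $2^{-\eta}$. By Markov's inequality, with probability at least $1-2^{1-\eta}$, more than half of the batches have a free test. We then have more than $4^bd$ free tests with pairwise disjoint positive parts, distributed over at most $4^b$ arcs. One of these arcs from $U$ to $U'$ is free.

Let $\omega=\lfloor\eta/(4b)\rfloor$, and call a barrier *small* if $|U|,|U'|\le\omega$. There are at most $2^{2b\omega}\le2^{\eta/2}$ small barriers. Since $\eta>6$, the probability that some small barrier has no free arc from $U$ to $U'$ is at most $2^{1-\eta/2}\le1/4$.

The number of indices omitted from a group is binomial with mean $\nu=k/(2\rho)\ge8g$. By the Chernoff bound, it is at most $\nu/2$ with probability at most $e^{-\nu/8}\le e^{-g}\le1/(4h)$. Hence $\operatorname{def}(R)\le4g$ with probability at most $1/4$.

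We can therefore fix $R$ such that $\operatorname{def}(R)>4g$ and every small barrier $(U,U')$ has a free arc from $U$ to $U'$.

*Step 5: There are many large levels.* Give free arcs length 0 and all other arcs length 1. Let $V_j$ be the set of nodes at distance $j$ from the start node.

Suppose that an exit lies in $V_j$, and take a simple path of length $j$ to it. We apply (S) to the free tests of each free arc of the path, to all tests of each of its other arcs, and to the tests of the exit. These are at most $2^b$ rich families. We obtain an accepted set $y$ such that $\operatorname{ind}(y)$ has at most $j\rho+g$ indices outside $R$. Consequently,

$$2g\ \ge\ \operatorname{def}(\operatorname{ind}(y))\ \ge\ \operatorname{def}(R)-j\rho-g\ >\ 3g-j\rho,$$

and so $j>g/\rho$.

Along an arc, the distance grows by at most one. For every integer $j$ with $0\le j\le g/\rho$, each route thus contains an arc from $V_j$ to $V_{j+1}$. Since a route exists, both sets are nonempty, and $(V_j,V_{j+1})$ is a barrier. No arc from $V_j$ to $V_{j+1}$ is free, so this barrier is not small. It follows that

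$$|V_j|+|V_{j+1}|\ \ge\ \omega+1\ >\ \frac{hg}{4b\rho}.$$

There are more than $g/(2\rho)$ even values of $j$ in this range, and their pairs of levels are disjoint. Hence more than $hg^2/(8b\rho^2)$ nodes can be reached from the start node along arcs.

Finally, take a tree of arcs that is directed away from the start node and spans all nodes at finite distance. It has fewer than $2^b$ arcs. Applying (S) to their families gives a single set $y$ on which all these nodes are reached. ∎
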